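\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathrm{H}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title[Continuous Reductions]{Continuous Reductions of Matrices of Order at Least Three by Unitary Similarity Are Surjective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Canonical forms, unitary similarity, orbit spaces, degree of a map}

\begin{abstract}
We ask how far a matrix can be simplified by unitary similarity if the result has to depend continuously on the matrix. The transforming matrix may be discontinuous. For complex matrices of order $n\ge3$ nothing can be gained: every continuous map that sends each matrix to a unitarily similar one is surjective. This remains true, for all $n\ge3$, if a relative backward error of up to $1/40$ in the spectral norm is allowed. The error-free statement is also proved for maps defined only on the nonderogatory matrices, and for every compact linear group whose orbit space has no boundary.
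\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A continuous map $F:\C^{n\times n}\to\C^{n\times n}$ will be called a \emph{continuous reduction} if
\begin{equation}\label{eq:red}
F(A)=U(A)\,A\,U(A)^*
\end{equation}
for some unitary matrices $U(A)$. No regularity is required of $U(A)$.

More generally, let $G$ be a closed group of orthogonal transformations of a Euclidean space $V$. A continuous reduction on $\Omega\subset V$ is a continuous map $F:\Omega\to V$ with $F(x)\in Gx$ for all $x$. It is a \emph{canonical form} if it is constant on orbits.

Replacing a Hermitian matrix by the diagonal matrix of its ordered eigenvalues is a continuous reduction, although the eigenvectors cannot be chosen continuously. Arbitrary matrices of order two give another example. Write the traceless part of $A$ as $\sum_k(x_k+iy_k)\sigma_k$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices. Unitary similarities act on the real $3\times2$ matrix $M=(x\ y)$ by rotations, so $M$ can be replaced by $(M^TM)^{1/2}$ with a zero row appended.

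Our question is which simplifications of this kind exist in higher orders. Earlier work bears on it in two ways.

One line of work deals with complete reductions. Canonical forms under unitary similarity are known \cite{Lit,FHS}, but Paulsen \cite{Pau} showed that none is continuous for $n\ge3$. Dym, Lawrence and Siegel \cite{DLS} obtained similar results for rotations and permutations of point clouds. Characteristic classes of eigenvector bundles obstruct the continuous choice of a transforming matrix \cite{GP,FP}. These results leave room for partial reductions with discontinuous $U(A)$, such as a continuous Hessenberg form.

The other line gives up uniqueness in exchange for stability. Arnold \cite{Arn} added to the Jordan form the least number of parameters needed for a smooth reduction near a given matrix; the unitary case is treated in \cite{BC}. Nesterenko \cite{Nes} observed that making entries of a triangular form positive is unstable, and replaced the canonical form of a nonderogatory matrix by a finite family. This suggests looking for the smallest set of matrices to which all matrices can be reduced by a single continuous map.

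We show that for $n\ge3$ this set is the whole space. Thus not even one prescribed entry can be made zero, or real, by a continuous reduction. There are three main results.

(i) If the orbit space $V/G$ has no boundary, then every continuous reduction on $V$ is surjective (Theorem~\ref{th:group}). This covers unitary similarity, unitary congruence and real orthogonal similarity in orders $n\ge3$.

(ii) For $n\ge3$, a continuous reduction defined only on the nonderogatory matrices maps this set onto itself. The same holds for the matrices with a given simple spectrum (Theorem~\ref{th:nonder}).

(iii) For $n\ge3$, a continuous map of $\C^{n\times n}$ is surjective even if \eqref{eq:red} holds only up to an error of spectral norm $\|A\|/40$ (Corollary~\ref{cor:error}). The constant does not depend on $n$.

The proofs of (ii) and (iii) start from an invariant of the Schur form $(a_{ij})$. A diagonal unitary similarity preserves the moduli $|a_{ij}|$ and the products $a_{ij}a_{jk}\bar a_{ik}$. The arguments of such products are the invariant combinations of phases used in \cite{Nes}. For a continuous map, they control each phase separately.

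\begin{lemma}\label{lem:triangle}
Let $w=(w_1,w_2,w_3)$ be a continuous map of the polydisc $\{z\in\C^3:|z_j|\le\rho\}$ to $\C^3$. Suppose that $w_j\ne0$ whenever $|z_j|=\rho$, and that $w_1w_2w_3/(z_1z_2z_3)$ is never a negative real number when $|z_1|=|z_2|=|z_3|=\rho$. If $z_j$ runs once around its boundary circle and the other two coordinates are fixed, then $w_j$ has winding number one.
\end{lemma}

\textbf{Proof.} The winding number does not depend on the other two coordinates, so we place them on their boundary circles. For $k\ne j$ the function $w_k$ then has no zeros on the disc $|z_j|\le\rho$, and its winding number is zero. The quotient in the statement also has winding number zero. Hence $w_j$ winds as $z_j$ does. \qed

\section{Preliminary constructions}

Let $G\subset O(V)$ be closed, with Lie algebra $\mathfrak g$. Put
\[
X=V/G,\qquad D=\dim X,\qquad N_x=(\mathfrak gx)^\perp ,
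\]
and let $\pi:V\to X$ be the projection. We use the following standard facts; see \cite{Bre,Sch}.

The space $X$ is semialgebraic. It is the union of finitely many manifolds, called strata, on each of which the stabilizers are conjugate. One stratum is open and dense, and its orbits are called principal. Every orbit has an invariant tubular neighbourhood. Near $\pi(x)$, the space $X$ with its strata is isomorphic to $N_x/G_x$ near the origin. The point $x$ is principal exactly when $G_x$ fixes $N_x$ pointwise, and in that case $\dim N_x=D$.

The \emph{boundary} of $X$ is the closure of the union of the strata of dimension $D-1$. Thus $X$ has no boundary if and only if the nonprincipal orbits form a set of dimension at most $D-2$.

The next fact is known, and its proof follows the idea of Wilking's isotropy lemma \cite{Wil}.

\begin{lemma}\label{lem:free}
If $X$ has no boundary, then principal points have trivial stabilizers.
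\end{lemma}

\textbf{Proof.} Let $\Sigma\subset V$ be the preimage of a nonprincipal stratum. The pairs $(x,y)$ with $y\in\Sigma$ and $x\in N_y$ form a semialgebraic set of dimension
\[
\dim V+\dim(\Sigma/G)\le\dim V+D-2 .
\]
Since the elements of $\mathfrak g$ are skew-symmetric, $x\in N_y$ is equivalent to $y\in N_x$. Hence, for a generic principal $x$, the nonprincipal points of $N_x$ form a set of dimension at most $D-2$. Fix such an $x$.

Suppose that $\Gamma=G_x$ is nontrivial. Then $W=(V^\Gamma)^\perp$ is nonzero, and $W\subset\mathfrak gx$ because $\Gamma$ fixes $N_x$. For $y\in N_x$ the rule $Zx\mapsto Zy$, $Z\in\mathfrak g$, is a well-defined linear map $\mathfrak gx\to V$. It commutes with $\Gamma$, so it maps $W$ to $W$. It is symmetric on $W$, since
\[
\langle Zy,Z'x\rangle-\langle Z'y,Zx\rangle=-\langle y,[Z,Z']x\rangle=0 .
\]
It therefore has a real eigenvalue $s$, which gives $Z(y-sx)=0$ with $Zx\ne0$. The stabilizer of $y-sx$ has larger dimension than $\Gamma$.

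So every line in $N_x$ parallel to $x$ contains a nonprincipal point. These points form a set of dimension at least $D-1$, a contradiction. \qed

\medskip

In the rest of this section and in the next one, cohomology has rational coefficients. For a continuous self-map $f$ of a compact connected manifold $M$, define its \emph{height} by
\[
\hgt f=\max\{q:\ f^*\text{ is not nilpotent on }\HH^q(M)\}.
\]
We shall repeatedly use the fact that a linear map is nilpotent if and only if it is nilpotent both on a given invariant subspace and on the quotient by it.

\begin{lemma}\label{lem:height}
Let $G$ be a compact connected Lie group, $K$ a closed subgroup, and $p:G\to G/K$ the projection. Let $f$ and $\bar f$ be continuous self-maps of $G$ and $G/K$ such that $pf$ is homotopic to $\bar fp$. Then $\hgt\bar f\le\hgt f$.
\end{lemma}

\textbf{Proof.} After lifting the homotopy, we may assume that $pf=\bar fp$. Let $K^0$ be the identity component of $K$. The map $f$ sends each component of a fibre of $p$ into a component of a fibre. So it induces a self-map $f'$ of $G/K^0$ covering $\bar f$. A finite covering induces an injection in rational cohomology, whence $\hgt\bar f\le\hgt f'$.

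The spectral sequence of the principal bundle $G\to G/K^0$ has
\[
E_2^{s,t}=\HH^s(G/K^0)\otimes\HH^t(K^0),
\]
because $K^0$ is connected. The map $f$ acts on the spectral sequence. Its action on $E_2$ is $f'^*\otimes\psi$, where $\psi$ is induced by the restriction of $f$ to a fibre. Put $a=\hgt f'$, and let $b\ge0$ be the largest degree in which $\psi$ is not nilpotent.

The action is not nilpotent on $E_2^{a,b}$, and it is nilpotent on $E_2^{s,t}$ whenever $s>a$ or $t>b$. Differentials leaving the position $(a,b)$ end at positions with $s>a$. Differentials arriving there start at positions with $t>b$. Hence the action is not nilpotent on $E_\infty^{a,b}$, and $\hgt f\ge a+b\ge a$. \qed

\section{Surjectivity of continuous reductions}

A continuous reduction on $V$ preserves the Euclidean norm. It is therefore proper and has a degree. A proper map of nonzero degree is surjective.

\begin{theorem}\label{th:group}
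Let $G\subset O(V)$ be a closed subgroup such that $V/G$ has no boundary. Then every continuous reduction $F:V\to V$ has nonzero degree. In particular, it maps every orbit onto itself.
\end{theorem}

\textbf{Proof.} By Lemma~\ref{lem:free}, $G$ acts freely on the set $V_0$ of principal points. The complement of $V_0$ has dimension at most $D-2+\dim G=\dim V-2$, so $V_0$ is connected. On $V_0$ we have $F(x)=g(x)x$ with a continuous map $g:V_0\to G$.

Composing $F$ with an element of $G$, we may assume that $g$ takes values in the identity component $G^0$. By density, $F(x)\in G^0x$ for all $x$. The map $V/G^0\to V/G$ has finite fibres, so $V/G^0$ has no boundary either. Thus we may assume that $G$ is connected.

Consider the sheaves $\mathcal S^q=R^q\pi_*\Q$ on $X$, whose stalks are the spaces $\HH^q(Gx)$, and the Leray spectral sequence with compact supports \cite{Bre2}
\begin{equation}\label{eq:leray}
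E_2^{p,q}=\HH^p_c(X;\mathcal S^q)\ \Longrightarrow\ \HH_c^{p+q}(V).
\end{equation}
Since $\pi F=\pi$, the map $F$ acts on these sheaves and on \eqref{eq:leray}.

The space $X_0=V_0/G$ is a connected manifold of dimension $D$. As $G$ is connected and acts freely on $V_0$, this manifold is orientable and $\mathcal S^q$ is constant on it, with stalk $\HH^q(G)$. The action of $F$ on this constant sheaf is given by a single endomorphism of $\HH^q(G)$. In particular, the restrictions of $F$ to all principal orbits have the same height. Denote it by $j$.

We claim that the height of $F$ on any orbit $Gx$ is at most $j$. Take an invariant tubular neighbourhood $T$ of $Gx$, with its equivariant deformation retraction $\rho:T\to Gx$. Choose a principal point $y\in T$ with $\rho(y)=x$. The restriction of $\rho$ to $Gy$ is the projection $G\to G/G_x$. Since $F(T)\subset T$, the map $\rho F$ is homotopic to $\rho F\rho=F\rho$. Lemma~\ref{lem:height} proves the claim.

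The dimensions of the stalks are bounded. Hence some power of $F^*$ vanishes on $\mathcal S^q$ for all $q>j$, and $F^*$ is nilpotent on all rows $q>j$ of \eqref{eq:leray}.

The closed set $X\setminus X_0$ has dimension at most $D-2$. Its compactly supported cohomology in degrees $D-1$ and $D$ therefore vanishes, with coefficients in any sheaf. Consequently
\[
E_2^{D,j}\cong\HH^D_c(X_0;\mathcal S^j)\cong\HH^j(G),
\]
and $F^*$ is not nilpotent on this space. No nonzero differential leaves the position $(D,j)$, because $\dim X=D$. The differentials arriving there come from rows $q>j$. So $F^*$ is not nilpotent on $E_\infty^{D,j}$, and hence not on $\HH_c^{D+j}(V)$.

The compactly supported cohomology of $V$ is concentrated in degree $\dim V$, where $F^*$ is multiplication by $\deg F$. Thus $\deg F\ne0$. \qed

\medskip

We verify the hypothesis in four cases. In each, $G$ is the image of the indicated group in $O(V)$. It suffices to show that the orbits with nontrivial stabilizer have codimension at least two in $X$. All dimensions are real.

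(a) \emph{Unitary similarity, $n\ge3$.} Here $D=n^2+1$. A matrix commuting with a nonscalar unitary matrix is unitarily similar to a direct sum of blocks of orders $k$ and $n-k$, with $0<k<n$. Such orbits have codimension at least $2k(n-k)-1\ge3$.

(b) \emph{Orthogonal similarity of real matrices, $n\ge3$.} Here $D=n(n+1)/2$. Let an orthogonal matrix $Q\ne\pm I$ commute with $A$. If $Q+Q^T$ is not scalar, then $A$ splits into a direct sum, which gives codimension at least $k(n-k)\ge2$. Otherwise $Q-Q^T$ is a nonzero multiple of an orthogonal complex structure. Then $n=2l\ge4$, and the orbits in question depend on at most $l^2+1\le D-2$ parameters.

(c) \emph{Unitary congruence $A\mapsto UAU^T$, $n\ge3$.} Here $D=n^2$. If $U=\diag(\mu_i)\ne\pm I$ fixes $A$, then $a_{ij}=0$ unless $\mu_i\mu_j=1$. One possibility is that $A$ splits into a direct sum, which gives codimension at least $2k(n-k)$. The other is that $A$ is a $2\times2$ block matrix with zero diagonal blocks. The singular value decomposition of one off-diagonal block then leaves at most $(n+n^2)/2\le D-2$ parameters.

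(d) \emph{Tensors in $(\C^n)^{\otimes k}$ under $U(n)^k$, with $n\ge2$ and $k\ge4$.} Diagonalizing the factors of $g=g_1\otimes\dots\otimes g_k\ne I$ shows that its fixed space has codimension at least $2n^{k-1}$. This is at least $k(n^2-1)+3=\dim G+2$. There are finitely many orbit types, so the orbits with nontrivial stabilizer form a set of dimension at most $\dim V-\dim G-2\le D-2$.

For connected simple groups, the representations whose orbit space has a boundary are classified in \cite{GKW}. The two examples in the introduction show that the hypothesis of Theorem~\ref{th:group} cannot be dropped. We do not prove that it is necessary for every group.

For an arbitrary compact group, the theorem shows that Arnold's count of parameters, the codimension of the orbit, is minimal even among continuous reductions at points away from the boundary.

\begin{corollary}
Let $G\subset O(V)$ be any closed subgroup, and let $\pi(x)$ lie outside the boundary of $V/G$. Among the continuous reductions defined near $x$, the least Hausdorff dimension of the image is $\dim V-\dim Gx$.
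\end{corollary}

\textbf{Proof.} Let $B$ be a small open ball about $x$ in $x+N_x$. By the slice theorem, points of $B$ in the same $G$-orbit lie in the same $G_x$-orbit. Moreover, there is a smooth reduction $q$ of a neighbourhood of $x$ onto $B$ that fixes $B$ pointwise. It attains the stated dimension.

Let $F$ be any continuous reduction near $x$. We may assume that $F(x)=x$. On a smaller ball $B'\subset B$, the map $qF$ is a continuous reduction for $G_x$. Its restriction to any sphere about $x$ extends homogeneously to a continuous reduction on $N_x$. Since $N_x/G_x$ has no boundary, Theorem~\ref{th:group} gives $qF(B')=B'$. A smooth map does not increase Hausdorff dimension. \qed

\medskip

We return to unitary similarity. Recall that a matrix is nonderogatory if each of its eigenvalues has only one Jordan block. Removing the other matrices does not help, and neither does prescribing a simple spectrum.

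\begin{theorem}\label{th:nonder}
Let $n\ge3$. Let $\Omega\subset\C^{n\times n}$ be either the set of all matrices with given distinct eigenvalues $\lambda_1,\dots,\lambda_n$, or the set of all nonderogatory matrices. Then every continuous reduction on $\Omega$ maps $\Omega$ onto itself.
\end{theorem}

\textbf{Proof.} Consider the first case. For $A\in\Omega$, the vectors of a Schur basis with diagonal $\lambda_1,\dots,\lambda_n$ span uniquely determined orthogonal lines $L_1,\dots,L_n$. The entries above the diagonal are elements $a_{ij}$ of $\Lambda_{ij}=\Hom(L_j,L_i)$. This identifies $\Omega$ with the total space of the vector bundle $\bigoplus_{i<j}\Lambda_{ij}$ over the flag manifold.

A continuous reduction $F$ preserves each $|a_{ij}|$. So it is proper, and it acts on the one-dimensional space $\HH^2(\Omega,\{a_{ij}\ne0\})$ spanned by the Thom class $u_{ij}$ of $\Lambda_{ij}$. Write $F^*u_{ij}=d_{ij}u_{ij}$.

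The upper triangular matrices with the given diagonal form one fibre of the bundle. As this fibre is contractible, a Schur basis of $F(A)$ can be chosen continuously on it. Let $a'_{ij}$ be the entries of $F(A)$ in that basis. Then $d_{ij}$ is the winding number of $a'_{ij}$ when $a_{ij}$ runs around a circle.

For $i<j<k$, set all other off-diagonal entries equal to zero and apply Lemma~\ref{lem:triangle} to
\[
z=(a_{ij},a_{jk},\overline{a_{ik}}),\qquad w=(a'_{ij},a'_{jk},\overline{a'_{ik}}).
\]
Corresponding coordinates have equal moduli, and the two products are equal. Hence $d_{ij}=d_{jk}=d_{ik}=1$. Since $n\ge3$, every pair of indices belongs to a triple, so $F^*$ fixes every $u_{ij}$.

It follows that $F^*$ fixes the Thom class $u=\prod u_{ij}$ of the whole bundle. It also fixes the images $c_1(L_i)-c_1(L_j)$ of the $u_{ij}$ in $\HH^2(\Omega)$. These generate the rational cohomology ring of the flag manifold, so $F^*$ fixes its top class $\omega$. The class $u\omega$ generates the top compactly supported cohomology of $\Omega$. Thus $F$ has degree one and is surjective.

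In the second case, approximate $B\in\Omega$ by matrices $B_k$ with simple spectra. By the first case, $B_k=F(U_kB_kU_k^*)$ with unitary $U_k$. If $U$ is a limit point of the $U_k$, then $B=F(UBU^*)$. \qed

\medskip

There is no conflict with the construction in \cite{Nes}, where each member of the family depends on a choice of branches of the arguments of the entries.

\section{Numerical stability}

A computed reduction satisfies \eqref{eq:red} only approximately, and one might hope to use the permitted error to smooth out discontinuities. We show that this is impossible even for errors of a fixed size, independent of the order.

Below, $\|\cdot\|$ is the spectral norm, $\mathcal H_n$ is the space of Hermitian matrices of order $n$, and cohomology has integer coefficients. Put
\[
\mathcal B=\{(H_1,\dots,H_m)\in\mathcal H_n^m:\ \|H_k\|\le1\text{ for all }k\}.
\]

\begin{theorem}\label{th:error}
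Let $n\ge3$, $m\ge2$ and $0\le\delta\le1/20$. Let $F=(F_1,\dots,F_m):\mathcal B\to\mathcal H_n^m$ be continuous. Suppose that for every tuple in $\mathcal B$ there is a unitary matrix $U$ such that
\begin{equation}\label{eq:err}
\|U^*F_k(H_1,\dots,H_m)\,U-H_k\|\le\delta,\qquad k=1,\dots,m.
\end{equation}
Then $F(\mathcal B)\supset(1-\delta)\mathcal B$.
\end{theorem}

The argument of Theorem~\ref{th:nonder} needs a complete flag. A Hermitian contraction always has two eigenvalues within $2/(n-1)$ of each other, so for large $n$ its eigenlines do not survive an error of fixed size. We therefore isolate only three eigenvalues at a time, and then compute a degree by moving the eigenvalues across a gap one by one.

Write $\lambda_1(H)\ge\dots\ge\lambda_n(H)$ for the eigenvalues of $H$. Where $\lambda_r>\lambda_{r+1}$, let $E_r(H)$ be the span of the eigenvectors of the $r$ largest eigenvalues. These spaces form a vector bundle $E_r$; we put $E_0=0$ and $E_n=\C^n$. Define
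\[
h(H)=F_1(H,0,\dots,0),\qquad\|H\|\le1 .
\]
By Weyl's inequality,
\begin{equation}\label{eq:weyl}
|\lambda_i(h(H))-\lambda_i(H)|\le\delta .
\end{equation}
Hence both $E_r$ and $h^*E_r$ are defined on
\[
\Omega_r=\{H\in\mathcal H_n:\ \|H\|\le1,\ \lambda_r(H)-\lambda_{r+1}(H)\ge1/4\}.
\]

\begin{lemma}\label{lem:chern}
For $1\le r<n$ we have $c_1(h^*E_r)=c_1(E_r)$ in $\HH^2(\Omega_r)$.
\end{lemma}

\textbf{Proof.} Choose three consecutive indices $a,a+1,a+2$ that include $r$ and $r+1$. Let
\[
H_0=\diag(1,\dots,1,\tfrac12,0,-\tfrac12,-1,\dots,-1),
\]
with $\frac12$ in position $a$. For $z\in\C^3$ with $|z_j|\le\frac12$, let $K(z)$ be the Hermitian matrix with entries $z_1,z_2,z_3$ in positions $(a,a+1)$, $(a+1,a+2)$, $(a+2,a)$, their conjugates in the transposed positions, and zeros elsewhere. Then $\|K(z)\|\le1$.

Let $H',K'$ be the first two components of $F(H_0,K(z),0,\dots,0)$. The eigenvalues of $H'$ with indices $a,a+1,a+2$ are simple. Choose corresponding unit eigenvectors $v_i$ continuously on the polydisc, and put
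\[
w_1=v_a^*K'v_{a+1},\qquad w_2=v_{a+1}^*K'v_{a+2},\qquad w_3=v_{a+2}^*K'v_a .
\]

The moduli $|w_j|$ and the product $w_1w_2w_3$ do not depend on the phases of the $v_i$. They are also unchanged by a simultaneous unitary similarity of $H'$ and $K'$. To check the hypotheses of Lemma~\ref{lem:triangle} at a given $z$, we may thus assume that $U=I$ in \eqref{eq:err} and that $e_i^*v_i\ge0$, where $e_i$ are the coordinate vectors.

We have $\|(H_0-\lambda_i(H')I)v_i\|\le\delta$. All diagonal entries of $H_0$ except the $i$th are at distance at least $\frac12-\delta$ from $\lambda_i(H')$. So the angle $\theta$ between $v_i$ and $e_i$ satisfies
\[
\sin\theta\le\frac{\delta}{1/2-\delta}\le\frac19,\qquad\|v_i-e_i\|\le\tan\theta<\frac18 .
\]
Therefore
\begin{equation}\label{eq:wz}
|w_j-z_j|\le\delta+2\cdot\tfrac18\le\tfrac3{10}.
\end{equation}
If $|z_j|=\frac12$, then $|w_j/z_j-1|\le\frac35$, so $w_j\ne0$ and $|\arg(w_j/z_j)|<\pi/3$. Lemma~\ref{lem:triangle} applies, and each $w_j$ has winding number one with respect to $z_j$.

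Let $S$ be the two-dimensional sphere obtained from $H_0$ by unitary similarities in the coordinates $r,r+1$. Let $L_r,L_{r+1}$ be the eigenlines with these indices, and $\Lambda=\Hom(L_{r+1},L_r)$. Let $\mathcal D$ be the disc bundle of radius $\frac12$ in $\Lambda$ over $S$. We identify a point $(H,\kappa)$ of $\mathcal D$ with the tuple $(H,\kappa+\kappa^*,0,\dots,0)\in\mathcal B$.

On $\mathcal D$, the eigenlines of $F_1$ define a line bundle $\Lambda'$ in the same way, and the corresponding block of $F_2$ is a section of $\Lambda'$. Every tuple in $\mathcal D$ is unitarily similar to one of those considered above, so the estimate \eqref{eq:wz} shows that this section has no zeros on $\partial\mathcal D$. On the fibre over $H_0$ its winding number is one. Its relative Euler class in $\HH^2(\mathcal D,\partial\mathcal D)\cong\mathbb Z$ is therefore the Thom class of $\Lambda$. Restriction to the zero section gives
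\begin{equation}\label{eq:lambda}
c_1(h^*\Lambda)=c_1(\Lambda)\quad\text{on }S .
\end{equation}

By \eqref{eq:weyl}, the bundles $h^*E_{r-1}$ and $h^*E_{r+1}$ are defined on the convex hull of $S$. So they are trivial on $S$, and there
\[
c_1(h^*L_r)=c_1(h^*E_r)=-c_1(h^*L_{r+1}).
\]
Thus $c_1(h^*\Lambda)=2c_1(h^*E_r)$, and likewise $c_1(\Lambda)=2c_1(E_r)$. By \eqref{eq:lambda}, the required equality holds on $S$.

Finally, let $P$ be the orthogonal projector onto $E_r(H)$. Moving $H$ linearly to $2P-I$ retracts $\Omega_r$ onto a Grassmannian, so $\HH^2(\Omega_r)=\mathbb Z\,c_1(E_r)$. The class $c_1(E_r)$ is nonzero on $S$, since $L_r$ is the Hopf bundle there. Hence restriction to $S$ is injective on $\HH^2(\Omega_r)$. \qed

\begin{lemma}\label{lem:degree}
The Brouwer degree of $h$ on the unit ball of $\mathcal H_n$ equals one at every $Y$ with $\|Y\|<1-\delta$.
\end{lemma}

\textbf{Proof.} By \eqref{eq:weyl}, this degree is defined and does not depend on $Y$. For $1\le r\le n$ put
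\[
Q_r=\{H\in\mathcal H_r:\ 0\le H\le I\},\qquad\widehat H=H\oplus(-I_{n-r}).
\]
Let $h_r(H)\in\mathcal H_r$ be the matrix of the restriction of $h(\widehat H)$ to $E_r(h(\widehat H))$, in an orthonormal basis depending continuously on $H\in Q_r$. Such bases exist, and any two choices are homotopic, because $Q_r$ is convex and $U(r)$ is connected.

The eigenvalues of $h_r(H)$ are within $\delta$ of those of $H$. So $h_r$ has the same degree $\mu_r$ at all matrices with spectrum in $(\delta,1-\delta)$, whatever basis is used. Clearly $\mu_1=1$. By excision, $\mu_n$ is the degree of $h$. It remains to show that $\mu_r=\mu_{r-1}$ for $r\ge2$.

Let $\mathcal O\cong\C P^{r-1}$ be the orbit of $Y=\diag(\frac34,\dots,\frac34,\frac14)\in\mathcal H_r$. Consider its neighbourhoods
\[
T=\{H\in Q_r:\ \lambda_{r-1}\ge\tfrac58,\ \lambda_r\le\tfrac38\},\qquad
T'=\{H\in\mathcal H_r:\ \lambda_{r-1}>\tfrac12>\lambda_r\}.
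\]
The map $H\mapsto E_{r-1}(H)$ makes them a closed and an open disc bundle over $\mathcal O$. They are orientable, since $\mathcal O$ is simply connected. As $\delta<\frac18$, we have $h_r(T)\subset T'$, and $h_r^{-1}(\mathcal O)$ lies in the interior of $T$. Thus $h_r$ is a map of pairs $(T,\partial T)\to(T',T'\setminus\mathcal O)$.

Denote by $u$ the Thom class of the second pair and also its restriction to the first. Let $c=c_1(E_{r-1})$. Up to sign, $uc^{r-1}$ is the class dual to the point $Y$, so
\[
h_r^*(uc^{r-1})=\mu_r\,uc^{r-1}.
\]
For $H\in T$ we have $\widehat H\in\Omega_{r-1}$, and Lemma~\ref{lem:chern} gives $h_r^*c=c$. By the Thom isomorphism, $h_r^*u=\nu u$ for an integer $\nu$. Hence $\mu_r=\nu$.

We compute $\nu$ on the fibre of $T$ formed by the matrices $M\oplus t$ with $\frac58I\le M\le I$ and $0\le t\le\frac38$. Let $g(M,t)$ be the matrix of the restriction of $h(M\oplus t\oplus(-I_{n-r}))$ to its subspace $E_{r-1}$, in a continuous orthonormal basis. This matrix is defined on the larger convex set where $-1\le t\le\frac38$. Let $\ell(M,t)=\lambda_r(h_r(M\oplus t))$. Then $\nu$ is the degree of the map $(g,\ell)$ of the fibre at the point $(\frac34I,\frac14)$.

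Consider the homotopy
\[
(M,t)\mapsto\bigl(g(M,(1-s)t-s),\ (1-s)\ell(M,t)+st\bigr),\qquad0\le s\le1 .
\]
The eigenvalues of its first component stay within $\delta$ of those of $M$, and its second component stays within $\delta$ of $t$. So it avoids $(\frac34I,\frac14)$ on the boundary of the fibre. At $s=1$ it equals $(h_{r-1}(M),t)$, up to the choice of basis. By excision, $\nu=\mu_{r-1}$. \qed

\medskip

\textbf{Proof of Theorem~\ref{th:error}.} Let $Y=(Y_1,\dots,Y_m)$ satisfy $\|Y_k\|<1-\delta$ for all $k$. Deform the $k$th component of $F$ by
\[
F_k(sH_1,\dots,sH_{k-1},H_k,sH_{k+1},\dots,sH_m),\qquad0\le s\le1 .
\]
At a point of $\partial\mathcal B$ some $H_k$ has norm one, and the corresponding component has norm at least $1-\delta$. So the homotopy avoids $Y$ on $\partial\mathcal B$.

At $s=0$ we obtain a product of $m$ maps of the unit ball of $\mathcal H_n$. The hypotheses are symmetric in the components, so each factor has degree one by Lemma~\ref{lem:degree}. Thus $F$ has degree one at $Y$, and $Y\in F(\mathcal B)$. Since $F(\mathcal B)$ is compact, it contains $(1-\delta)\mathcal B$. \qed

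\begin{corollary}\label{cor:error}
Let $n\ge3$, and let $F:\C^{n\times n}\to\C^{n\times n}$ be a continuous map such that
\[
\min_{U\in U(n)}\|F(A)-UAU^*\|\le\tfrac1{40}\|A\|\qquad\text{for all }A .
\]
Then $F$ is surjective.
\end{corollary}

\textbf{Proof.} Write $A=H_1+iH_2$ with Hermitian $H_1,H_2$. On $\mathcal B$ we have $\|A\|\le2$. Hence, for every $R>0$, the map $A\mapsto F(RA)/R$ satisfies \eqref{eq:err} with $m=2$ and $\delta=1/20$. So the image of $F$ contains $\frac{19}{20}R\,\mathcal B$ for every $R$. \qed

\medskip

For example, in any order $n\ge3$, a procedure that returns a Hessenberg matrix depending continuously on its input has a backward error greater than $\|A\|/40$ for some $A$. We have not optimized the constant. The zero map shows that it cannot be raised to $1$, so the admissible error is determined up to an absolute factor.

\end{document}
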